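# The Knaster–Kuratowski–Mazurkiewicz Theorem Fails for ℵ₁ Sets in a Connectedly Compact Convex Space

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fan's form of the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [7] and his minimax inequality [8] use compactness to pass from finitely many closed sets to a whole family.

Fan [9] and Lassonde [15] confined this assumption to suitable convex subsets. Bardaro and Ceppitelli [1] did the same in H-spaces by means of H-compactness, and later coercivity conditions, such as those of [2, 17], still obtain the common point from a compact set.

Fixed point theory suggests that much less might be needed. The known obstruction on a noncompact metrizable convex set is a closed topological half-line (Klee [14], Dobrowolski and Marciszewski [5]), and there are fixed point theorems for noncompact polyhedra and trees without such half-lines (Okhezin [16], Kirk [13]).

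In this paper we test a condition which excludes closed half-lines, their transfinite analogues, and every other escape through connected sets. We call a space *connectedly compact* if every downward directed family of nonempty closed connected sets has a common point. For convex subsets of Hausdorff topological vector spaces this is the same as compactness (Proposition 1). For H-spaces it is strictly weaker.

Theorem 1 shows that, for closed values, connected compactness gives the KKM theorem for countable families. It gives the theorem for all families if the space is meta-Lindelöf, for instance paracompact.

Our main result, Theorem 2, shows that this improvement stops at the first uncountable cardinal. We construct a normal, connectedly compact convex space in the sense of Lassonde, and a KKM family of $\aleph_1$ closed sets in it, such that each point lies in only countably many of the sets. The construction rests on a Hausdorff gap [10] and needs no axiom beyond ZFC. We know of no earlier example of this kind.

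The example is optimal in three respects: $\aleph_1$ cannot be lowered, "normal" cannot be replaced by "paracompact," and the space cannot be a convex subset of a Hausdorff topological vector space.

Theorems 3 and 4 draw the same line for the minimax inequalities of [1]. On the space of Theorem 2, Fan's inequality fails with one side equal to $+\infty$ and the other equal to $0$.

## 2. The KKM Theorem in Connectedly Compact Spaces

We use the terminology of [1]. An *H-space* is a topological space $X$ with nonempty contractible subsets $\Gamma_A$, one for each nonempty finite $A\subset X$, which increase with $A$. A set $D\subset X$ is *H-convex* if $\Gamma_A\subset D$ for all such $A\subset D$, and *weakly H-convex* if $\Gamma_A\cap D$ is nonempty and contractible for all such $A\subset D$. A set $K$ is *H-compact* if its union with any finite set lies in a compact, weakly H-convex set. A multifunction $F:X\to X$ is *H–KKM* if $\Gamma_A\subset\bigcup_{x\in A}F(x)$ for all $A$.

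A *convex space* [15] is a convex subset of a real vector space, with a topology that induces the Euclidean topology on the convex hull of each finite set. It is an H-space with $\Gamma_A=\operatorname{conv}A$, and in this case we write KKM for H–KKM.

**Definition 1.** A topological space is *connectedly compact* if $\bigcap\mathcal Z\ne\emptyset$ for every nonempty family $\mathcal Z$ of nonempty closed connected sets in which the intersection of any two members contains a member.

*Remarks.* (1) With convex sets in place of connected sets one obtains convex compactness [18].

(2) For a set $V$, the *hedgehog* $H(V)\subset\ell^2(V)$ is the union of the *spines* $\{te_v:0\le t\le1\}$, $v\in V$. A connected subset which misses $0$ lies in one spine. So a family as in Definition 1 either has $0$ as a common point or has a compact member, and $H(V)$ is connectedly compact. It is not compact if $V$ is infinite. It is an H-space, with $\Gamma_A$ the smallest subtree containing $A$.

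In linear spaces the definition gives nothing new.

**Proposition 1.** *A connectedly compact convex subset $X$ of a Hausdorff topological vector space is compact.*

*Proof.* Embed the vector space linearly and topologically in a product $\prod E_i$ of metrizable topological vector spaces, with projections $\pi_i$. It is enough to show that $X$ is closed in the product and that every $\pi_i(X)$ is compact.

Let $p\in\overline X$. For a balanced neighborhood $W$ of $0$, let $Z_W$ be the union of all segments with both ends in $X\cap(p+W)$. These sets are nonempty and connected, they increase with $W$, and $Z_W\subset p+W+W$. Their closures in $X$ have a common point, which can only be $p$. Thus $p\in X$.

Suppose that $\pi_i(X)$ is not compact. By [5], every noncompact convex subset of a metrizable topological vector space contains a relatively closed copy of $[0,\infty)$. Let $\rho$ parametrize such a copy in $\pi_i(X)$. Give $E_i$ an invariant metric with balanced balls, and choose $t_n\to\infty$ so that the distance from $\rho(t_n)$ to $\rho(t_{n+1})$ tends to $0$. Take $u_n\in X$ with $\pi_i(u_n)=\rho(t_n)$. The closures of the connected sets $\bigcup_{n\ge m}[u_n,u_{n+1}]$ have a common point $u\in X$. Then $\pi_i(u)$ is a cluster point of $(\rho(t_n))$ in $\pi_i(X)$, which is impossible. ∎

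For a set $I$, let $\Delta(I)$ be the simplex of finitely supported probability vectors on $I$, with vertices $e_i$. Its *faces* are the sets $\Delta(J)$ with $J\subset I$ finite. A subset is closed if it meets each face in a closed set, so a map on $\Delta(I)$ is continuous if it is continuous on each face. With this topology $\Delta(I)$ is a CW complex, and hence is perfectly normal. We put $\mathbb N=\{0,1,\dots\}$ and $\Delta_m=\Delta(\{0,\dots,m\})$.

The next lemma is a continuation argument based on two classical facts.

The first is Browder's theorem [3]: if $h:\Delta_m\times[0,m]\to\Delta_m$ is continuous, then $\{(y,t):h(y,t)=y\}$ contains a connected set which meets both $t=0$ and $t=m$.

The second is boundary bumping (see [6, Section 6.1]). Let $M$ be a nondegenerate Hausdorff continuum and $p\in M$. Then each neighborhood of $p$ contains a nondegenerate subcontinuum through $p$, and each component of $M\setminus\{p\}$ has $p$ in its closure.

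**Lemma 1.** *Let $G_0,G_1,\dots$ be closed subsets of $\Delta(\mathbb N)$ such that each $y$ belongs to $G_n$ for some $n\in\operatorname{supp}y$. Then there are nonempty connected sets $Z_0\supset Z_1\supset\cdots$ with $Z_n\subset G_n$.*

*Proof.* Choose continuous functions $d_n\ge0$ with zero sets $G_n$. For $t\ge0$ put $w_n(t)=\min\{1,(t-n)^+\}$ and
$$r(y,t)=e_0+\sum_{n\ge1}w_n(t+1)\,y_n\,(e_n-e_0),\qquad D(y,t)=\sum_n w_n(t)\,d_n(y),$$
$$h(y,t)=\frac{r(y,t)+\sum_n w_n(t)\,d_n(y)\,e_n}{1+D(y,t)}.$$
If $t\le m$, then $h(y,t)\in\Delta_m$. So the set $S=\{(y,t):h(y,t)=y\}$ has compact intersection with each $\{t\le m\}$, and it is locally compact.

Let $(y,t)\in S$ and $n\ge1$. If $n<t$, then $w_n(t+1)=1$. If $n\ge t$, then $(1+D)y_n=w_n(t+1)y_n$, which forces $w_n(t+1)y_n=y_n$. Hence $r(y,t)=y$, and
$$Dy=\sum_n w_n(t)\,d_n(y)\,e_n .$$
If $D>0$, then $d_n(y)>0$ for all $n\in\operatorname{supp}y$, against the hypothesis. So $D=0$, that is, $y\in G_n$ for all $n<t$.

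In the one-point compactification $S\cup\{\infty\}$, the component of $\infty$ is nondegenerate. Otherwise some compact open subset of $S$ would contain $S\cap\{t=0\}$. That subset would lie in $\{t<m\}$ for some $m$, contrary to Browder's theorem.

Inside this component choose a nondegenerate continuum $M_0\ni\infty$ contained in $\{t>0\}\cup\{\infty\}$, and let $S_0$ be a component of $M_0\setminus\{\infty\}$. Then $S_0\cup\{\infty\}$ is again a nondegenerate continuum. Repeating the step, we obtain nonempty connected sets $S_0\supset S_1\supset\cdots$ with $S_n\subset\{t>n\}$. Let $Z_n$ be the projection of $S_n$ to $\Delta(\mathbb N)$. ∎

A space is *meta-Lindelöf* if every open cover has a point-countable open refinement. Paracompact spaces and Lindelöf spaces have this property.

**Theorem 1.** *Let $X$ be a connectedly compact H-space and $F:X\to X$ an H–KKM multifunction with closed values. Then:*

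(1) *$\bigcap_{x\in M}F(x)\ne\emptyset$ for every nonempty countable $M\subset X$;*

(2) *if $X$ is meta-Lindelöf, $\bigcap_{x\in X}F(x)\ne\emptyset$.*

*Proof.* Let $(x_i)_{i\in I}$ be any family in $X$. Following Horvath [12], we use contractibility and induction on the skeleta to get a continuous $\sigma:\Delta(I)\to X$ with $\sigma(\Delta(J))\subset\Gamma_{\{x_i:i\in J\}}$ for finite $J$. We claim that, for nonempty countable $J\subset I$,
$$\overline{\sigma(\Delta(J))}\cap\bigcap_{i\in J}F(x_i)\ne\emptyset.\tag{$*$}$$
Write $J=\{i_0,i_1,\dots\}$, with repetitions allowed, and let $\pi:\Delta(\mathbb N)\to\Delta(J)$ be the affine map sending $e_n$ to $e_{i_n}$. Lemma 1 applies to the sets $G_n=(\sigma\pi)^{-1}(F(x_{i_n}))$. The closures of the connected sets $\sigma\pi(Z_n)$ have a common point. This proves $(*)$, and hence (1).

Suppose that (2) fails. Then $X$ has a point-countable open cover $(U_i)_{i\in I}$ with $U_i\cap F(x_i)=\emptyset$ for suitable points $x_i$. Take $\sigma$ for this family. If $J$ is countable, then $\sigma(\Delta(J))$ is separable and therefore meets $U_i$ for only countably many $i$. By enlarging $J$ countably many times, we find a nonempty countable $J$ which contains every $i$ such that $U_i$ meets $\sigma(\Delta(J))$.

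Take $y$ in the set $(*)$, and $i$ with $y\in U_i$. Since $U_i$ is open, it meets $\sigma(\Delta(J))$. So $i\in J$ and $y\in F(x_i)$, a contradiction. ∎

For closed values, this weakens the H-compactness required in [1, Theorem 1].

**Corollary 1.** *Let $X$ be an H-space and $F:X\to X$ an H–KKM multifunction with closed values. Assume that there are $K\subset X$ and a compact $L\subset X$ such that:*

(a) *for every finite $A\subset X$, the set $K\cup A$ lies in a weakly H-convex set which is connectedly compact and meta-Lindelöf;*

(b) *$\bigcap_{x\in D}(F(x)\cap D)\subset L$ for every weakly H-convex $D\supset K$.*

*Then $\bigcap_{x\in X}F(x)\ne\emptyset$.*

*Proof.* We argue as in [1]. Given $A$, take $D\supset K\cup A$ from (a). Theorem 1, applied in the H-space $(D,\{\Gamma_B\cap D\})$, gives a point of $\bigcap_{x\in D}(F(x)\cap D)$. By (b) it lies in $L$. So the closed subsets $F(x)\cap L$ of $L$ have the finite intersection property. ∎

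## 3. A KKM Family of ℵ₁ Sets with Empty Intersection

We now show that the restrictions in Theorem 1 cannot be removed, even for ordinary convex hulls.

**Theorem 2.** *There are a convex space $X$, points $x_\alpha\in X$ $(\alpha<\omega_1)$, and a KKM multifunction $F:X\to X$ with closed values such that:*

(a) *$X$ is Hausdorff, normal and contractible, and has a base of contractible open sets;*

(b) *$X$ is connectedly compact;*

(c) *each point of $X$ belongs to $F(x_\alpha)$ for only countably many $\alpha$.*

*In particular, $\bigcap_{\alpha<\omega_1}F(x_\alpha)=\emptyset$.*

We first describe the construction and prove four lemmas.

By Hausdorff's theorem [10], there are sets $a_\alpha,b_\alpha\subset\mathbb N$ $(\alpha<\omega_1)$ with the following properties:

(G1) $a_\alpha\cap b_\alpha=\emptyset$;

(G2) $a_\alpha\setminus a_\beta$ and $b_\alpha\setminus b_\beta$ are finite whenever $\alpha<\beta$;

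(G3) there is no $c\subset\mathbb N$ such that $a_\alpha\setminus c$ and $b_\alpha\cap c$ are finite for all $\alpha$.

By (G1) and (G2), $a_\alpha\cap b_\beta$ is finite for all $\alpha,\beta$. By (G2), property (G3) remains true with "uncountably many $\alpha$" in place of "all $\alpha$."

Let $V_\alpha$ be the countable set of all functions
$$v:a_\alpha\cup b_\alpha\to\{0,1,2,3\}$$
which take even values on $a_\alpha$ and odd values on $b_\alpha$, and which take the values $1$ and $2$ only finitely often. Call $u\in V_\alpha$ and $v\in V_\beta$ *compatible* if $|u(k)-v(k)|\le1$ whenever both values are defined.

Give $\prod_{\alpha<\omega_1}H(V_\alpha)$ the product topology. An index $\alpha$ is *active* at a point $y$ if $y_\alpha\ne0$. In that case $v_\alpha(y)\in V_\alpha$ denotes the label of the spine containing $y_\alpha$. The function $v_\alpha$ is locally constant on the open set where $\alpha$ is active. Put
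$$Y=\{y:\ v_\alpha(y)\text{ and }v_\beta(y)\text{ are compatible whenever }\alpha,\beta\text{ are active at }y\}.$$
Then $Y$ is closed in the product, and $ty\in Y$ for $y\in Y$ and $0\le t\le1$.

**Lemma 2.** *At each $y\in Y$ only countably many indices are active.*

*Proof.* Let $c$ be the set of all $k$ such that $v_\beta(y)(k)=0$ for some active $\beta$. Let $\alpha$ be active. Then $v_\alpha(y)$ equals $2$ on $a_\alpha\setminus c$, and by compatibility it equals $1$ on $b_\alpha\cap c$. So both sets are finite, and (G3) gives the conclusion. ∎

**Lemma 3.** *For every compact space $Q$, the product $Y\times Q$ is connectedly compact.*

*Proof.* Let $\mathcal Z$ be a family as in Definition 1. We apply the word "active" and the symbols $v_\alpha$ to points of $Y\times Q$ through their first coordinate. Call $\alpha$ *tame* if $v_\alpha$ takes only finitely many values on some member of $\mathcal Z$, and *wild* otherwise.

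For $Z\in\mathcal Z$ and a finite set $B$ of wild indices, put
$$Z(B)=\{(y,q)\in Z:\ y_\beta=0\text{ for all }\beta\in B\}.$$
We claim that $Z(B)\ne\emptyset$. Otherwise $B\neq\emptyset$, and at every point of $Z$ some member of $B$ is active. Put
$$\alpha=\min B,\qquad d=\Big(\bigcap_{\beta\in B}a_\beta\Big)\cup\Big(\bigcap_{\beta\in B}b_\beta\Big).$$
If $\beta,\gamma\in B$ are both active at $y$, then at each $k\in d$ the integers $v_\beta(y)(k)$ and $v_\gamma(y)(k)$ have the same parity and differ by at most $1$. So they are equal.

Hence the restriction $v_\beta(y)|_d$ does not depend on the choice of the active $\beta\in B$. It defines a locally constant function on $Z$, which is constant because $Z$ is connected. By (G2), $d$ contains all but finitely many elements of $a_\alpha\cup b_\alpha$. Therefore $v_\alpha$ takes only finitely many values on $Z$. This is impossible since $\alpha$ is wild, and the claim follows.

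The sets $Z(B)$ thus form a filter base. Take an ultrafilter containing them. In each wild coordinate it converges to $0$. In each tame coordinate it is carried by a finite union of spines, which is compact, so it converges there too. It also converges in $Q$. Since $Y$ is closed, it has a limit in $Y\times Q$, and this limit belongs to every closed set $Z=Z(\emptyset)$ of $\mathcal Z$. ∎

The next lemma supplies the KKM property. Its proof folds a segment into three, once for each $k\in\mathbb N$. A single such fold is the one-dimensional case of the chromatic subdivision used in distributed computing [11].

**Lemma 4.** *There is a continuous $\varphi:\Delta(\omega_1)\to Y$ such that, for every $\mu$, we have $\|\varphi(\mu)_\alpha\|=1$ for some $\alpha\in\operatorname{supp}\mu$.*

*Proof.* For $s\in[0,3]$ put $\theta(s)=\operatorname{dist}(s,\{0,2\})$, so that $1-\theta(s)=\operatorname{dist}(s,\{1,3\})$.

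Let $k\in\mathbb N$, and let $\nu\ne0$ be a nonnegative, finitely supported vector on $\omega_1$. Put
$$p=\sum_{\alpha:\,k\in a_\alpha}\nu_\alpha,\qquad q=\sum_{\alpha:\,k\in b_\alpha}\nu_\alpha .$$
If $p+q=0$, let $T_k\nu=\nu$. Otherwise let $s_k(\nu)=3q/(p+q)$ and
$$(T_k\nu)_\alpha=\begin{cases}\big(1-\theta(s_k(\nu))\big)\,\nu_\alpha,&k\in a_\alpha,\\ \theta(s_k(\nu))\,\nu_\alpha,&k\in b_\alpha,\\ \nu_\alpha,&k\notin a_\alpha\cup b_\alpha.\end{cases}$$
We have $0\le T_k\nu\le\nu$. If $pq=0$, then $T_k\nu=\nu$. If $pq>0$, at least one of the two multipliers is positive. In all cases $T_k\nu\ne0$. Moreover, $T_k$ is continuous on the vectors supported in a fixed finite set; where $p+q=0$, this follows from $0\le T_k\nu\le\nu$.

Let $A\subset\omega_1$ be finite, and choose $n$ with $a_\alpha\cap b_\beta\subset[0,n)$ for all $\alpha,\beta\in A$. For $k\ge n$, the map $T_k$ fixes every vector supported in $A$. For $\mu\in\Delta(A)$ define
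$$\mu^k=\mu\quad(k\ge n),\qquad \mu^k=T_k\mu^{k+1}\quad(k<n).$$
These vectors do not depend on the choice of $A$ and $n$, and they are continuous functions of $\mu\in\Delta(A)$. For all $k$ we have $\mu^k=T_k\mu^{k+1}$ and $0\ne\mu^0\le\mu^k\le\mu$.

Suppose that $\mu^0_\alpha>0$ and $k\in a_\alpha\cup b_\alpha$. Then $\mu^{k+1}_\alpha>0$, so $s=s_k(\mu^{k+1})$ is defined. Since also $\mu^k_\alpha>0$, we have two cases:

- if $k\in a_\alpha$, then $\theta(s)<1$, and exactly one of $0,2$ is at distance less than $1$ from $s$;
- if $k\in b_\alpha$, then $\theta(s)>0$, and exactly one of $1,3$ is at distance less than $1$ from $s$.

Call this integer $v^\mu_\alpha(k)$. For $k\ge n$ it equals $0$ if $k\in a_\alpha$ and $3$ if $k\in b_\alpha$. Hence $v^\mu_\alpha\in V_\alpha$. Each of the finitely many remaining values is locally constant in $\mu$, so $v_\alpha^\mu$ is locally constant on $\{\mu\in\Delta(A):\mu^0_\alpha>0\}$.

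Define
$$\varphi(\mu)_\alpha=\frac{\mu^0_\alpha}{\max_\beta\mu^0_\beta}\;e_{v^\mu_\alpha}\quad\text{if }\mu^0_\alpha>0,\qquad \varphi(\mu)_\alpha=0\quad\text{otherwise}.$$
Two integers at distance less than $1$ from the same number $s_k(\mu^{k+1})$ differ by at most $1$. So the labels are compatible and $\varphi(\mu)\in Y$.

On $\Delta(A)$, the coordinate $\varphi(\mu)_\alpha$ is continuous where $\mu^0_\alpha>0$, by local constancy of the label. It is continuous at the other points because its norm is continuous and vanishes there. Finally, an index $\alpha$ at which $\mu^0_\alpha$ is largest has the required property. ∎

It remains to obtain a convex space. Regard $\mathfrak c=2^{\aleph_0}$ as an initial ordinal, and let $\kappa$ be the ordinal sum $\omega_1+\mathfrak c$. Let $Q$ be the set of all matrices in $[0,1]^{\mathfrak c\times\kappa}$ whose entries have sum at most $1$. It is compact in the product topology, and each of its elements has only countably many nonzero entries. Put
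$$X=Y\times Q\subset\prod_{\alpha<\omega_1}\ell^2(V_\alpha)\times\mathbb R^{\mathfrak c\times\kappa}.$$
By Lemma 2, $X$ has cardinality $\mathfrak c$.

**Lemma 5.** *There is a continuous bijection $\Phi:\Delta(\kappa)\to X$ whose first coordinate agrees with $\varphi$ on $\Delta(\omega_1)$.*

*Proof.* Say that $(y,q)\in X$ *uses* the row $\eta<\mathfrak c$ if that row of $q$ is nonzero. For $\mu\in\Delta(\kappa)$, let $j_\eta(\mu)=(0,q)$, where row $\eta$ of $q$ is $\mu$ and the other rows are zero. Well-order $X$ in type $\mathfrak c$.

On $\Delta(\omega_1)$ put $\Phi(\mu)=(\varphi(\mu),0)+j_0(\mu)$. This map is continuous and injective. We add the vertices $e_{\omega_1+\xi}$, $\xi<\mathfrak c$, one at a time, using only countably many new rows at each step. At limit stages we take unions.

Suppose that $\Phi$ is defined on $\Delta(\omega_1+\xi)$. Its image uses fewer than $\mathfrak c$ rows, so it is not all of $X$. Let $x$ be the first point outside the image, and let $\eta$ be a row used neither by the image nor by $x$. For
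$$\mu=(1-t)\nu+te_{\omega_1+\xi},\qquad \nu\in\Delta(\omega_1+\xi),\quad 0\le t\le1,$$
put
$$\Phi(\mu)=(1-2t)^+\,\Phi(\nu)+(2t-1)^+\,x+\min\{t,1-t\}\,j_\eta(\mu).$$
At most one of the first two terms is nonzero, and the three coefficients have sum at most $1$. Hence $\Phi(\mu)\in X$.

The formula gives $\Phi(\nu)$ at $t=0$ and $x$ at $t=1$. Its first term vanishes for $t\ge1/2$, so it is well defined and continuous on each face. For $0<t<1$, row $\eta$ of $\Phi(\mu)$ is a positive multiple of $\mu$, and therefore determines $\mu$. For $t=0$ and $t=1$ that row is zero. So the extension is injective.

The $\xi$th point of $X$ is in the image after step $\xi$ at the latest. Hence the final map is onto. ∎

*Proof of Theorem 2.* The space $X$ is Hausdorff, so $\Phi$ maps each face homeomorphically onto its image. We identify $X$ as a set with $\Delta(\kappa)$ by means of $\Phi$. With the topology of $Y\times Q$ and the convex combinations of $\Delta(\kappa)$, it is a convex space.

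For $\alpha<\omega_1$ put
$$x_\alpha=\Phi(e_\alpha),\qquad F(x_\alpha)=\{(y,q)\in X:\|y_\alpha\|=1\},$$
and put $F(x)=X$ for all other $x$. The values are closed. The KKM condition is trivial for a finite set containing a point other than the $x_\alpha$, and for the remaining finite sets it is Lemma 4. Properties (b) and (c) follow from Lemmas 3 and 2.

We verify (a). Corson [4] proved that, in a product of complete metric spaces, the points which differ from a fixed point in only countably many coordinates form a normal subspace. By Lemma 2, $X$ is a closed subset of such a subspace, so it is normal. The homotopy $(y,q)\mapsto(ty,tq)$ contracts $X$.

Let $y\in Y$, let $B\subset\omega_1$ be finite, and let $\varepsilon>0$ be smaller than all nonzero $\|y_\alpha\|$, $\alpha\in B$. The sets
$$\{y'\in Y:\|y'_\alpha-y_\alpha\|<\varepsilon\text{ for all }\alpha\in B\}$$
form a neighborhood base at $y$. In such a set, each $\alpha\in B$ which is active at $y$ stays active with the same label. So the set is star-shaped, in the ambient vector space, about the point obtained from $y$ by replacing the coordinates outside $B$ by $0$. Since $Q$ has a base of convex open sets, (a) follows. ∎

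*Remarks.* (1) By Theorem 1(1), a subfamily of $(F(x_\alpha))_{\alpha<\omega_1}$ has a common point if and only if it is countable.

(2) Theorem 1 excludes examples with fewer than $\aleph_1$ sets and paracompact examples. Proposition 1 and Fan's theorem [7] exclude convex subsets of Hausdorff topological vector spaces.

(3) Taking $K=X$, we see that Corollary 1 becomes false if "meta-Lindelöf" is omitted or replaced by "normal." Thus [1, Theorem 1] fails if "compact" is replaced by "connectedly compact" in the definition of H-compactness.

## 4. Consequences for Fan's Minimax Inequality

As in [1], let $(E,C)$ be a topological Riesz space whose positive cone $C$ is closed and has nonempty interior $\mathring C$. Theorems 3 and 4 of [1] concern, for $\lambda\in E$, the two sets
$$U=\lambda+\mathring C\qquad\text{and}\qquad U=\{z\in E:z\nleqslant\lambda\}.$$
Both are open and satisfy $U+C\subset U$. Theorem 1 gives the following alternative.

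**Theorem 3.** *Let $X$ be a connectedly compact H-space, $U$ one of the sets above, and $f,g:X\times X\to E$ functions such that:*

(a) *$g\leqslant f$;*

(b) *$\{x:f(x,y)\in U\}$ is H-convex for every $y$;*

(c) *$\{y:g(x,y)\in U\}$ is open for every $x$.*

*Let $M\subset X$ be nonempty, and assume that $M$ is countable or $X$ is meta-Lindelöf. Then at least one of the following holds:*

(1) *there is $y_0\in X$ with $g(x,y_0)\notin U$ for all $x\in M$;*

(2) *there is $x_0\in X$ with $f(x_0,x_0)\in U$.*

*Proof.* The sets $G(x)=\{y:g(x,y)\notin U\}$ are closed. If $G$ is H–KKM, Theorem 1 gives (1). Otherwise there are a finite $A$ and $y\in\Gamma_A$ with $g(x,y)\in U$ for all $x\in A$. By (a), $f(x,y)\in U$ for all $x\in A$. By (b), $f(y,y)\in U$. ∎

Without the assumption on $M$ or $X$, no finite bound survives.

**Theorem 4.** *On the connectedly compact convex space $X$ of Theorem 2 there is a function $f:X\times X\to[0,\infty)$ such that:*

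(a) *$f(\cdot,z)$ is quasi-concave for every $z$;*

(b) *$f(x,\cdot)$ is continuous for every $x$;*

(c) *$f(x,x)=0$ for every $x$;*

(d) *$\sup_{\alpha<\omega_1}f(x_\alpha,z)=+\infty$ for every $z$.*

*Proof.* Choose $n:\omega_1\to\mathbb N$ taking every value uncountably often. For $z=(y,q)\in X$ put
$$\psi_\xi(z)=n(\xi)\,(1-\|y_\xi\|)\quad(\xi<\omega_1),\qquad \psi_\xi(z)=0\quad(\omega_1\le\xi<\kappa),$$
and define
$$f(\Phi(\mu),z)=\min\{\psi_\xi(z):\xi\in\operatorname{supp}\mu\}.$$
The set $\{x:f(x,z)>r\}$ is the convex hull of those vertices $\Phi(e_\xi)$ for which $\psi_\xi(z)>r$. This gives (a). A minimum of finitely many continuous functions is continuous, which gives (b).

Property (c) is clear if $\operatorname{supp}\mu\not\subset\omega_1$, and follows from Lemma 4 otherwise. Finally, by Lemma 2, $f(x_\alpha,z)=n(\alpha)$ for all but countably many $\alpha$. This gives (d). ∎

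The same function serves for every nonzero Riesz space considered in [1].

**Corollary 2.** *Let $E\ne\{0\}$. Theorems 3 and 4 of [1] become false if "compact" is replaced by "connectedly compact" in the definition of H-compactness. This happens on a normal convex space, with the two functions equal and continuous in the second variable.*

*Proof.* Take $X$ and $f$ from Theorem 4, fix $e\in\mathring C$, and let both functions be $f(x,z)e$. Since $E\neq\{0\}$, we have $0\notin\mathring C$ and $-e\notin C$.

For every $\lambda$ and either choice of $U$, the set $\{t\in\mathbb R:te\in U\}$ is open and upward closed. It is nonempty because, for large $t$, $e-\lambda/t\in\mathring C$ and $\lambda/t-e\notin C$. So (a) and (b) of Theorem 4 give the convexity and continuity hypotheses of [1].

The coercivity hypothesis of [1] asks for an H-compact $X_0$ such that
$$\{z:f(x,z)e\notin U\text{ for all }x\in X_0\}$$
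is compact for every $\lambda$. Under the modified definition we may take $X_0=X$. By Theorem 4(d) these sets are then empty, hence compact.

Their emptiness also shows that part (1) of the alternative fails. For $\lambda=0$, part (2) fails as well, because $f(x,x)e=0\notin U$ for every $x$. ∎
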